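# Meta-Interpretation without a Built-in Order: Tight Bounds for Integrating Guess and Check Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eiter and Polleres integrate guess and check programs by means of a meta-interpreter which signals inconsistency of a head-cycle free program by one designated answer set. It uses a built-in order on the names of atoms and rules. We ask how many designated answer sets are needed without this order, that is, in function-free disjunctive programs with only $=$ and $\neq$ built in, and without aggregates or conditional literals. For propositional input programs of size $N$, guessing an order gives $2^{\Theta(N\log N)}$ of them in the worst case. We show that the optimum is $2^{\Theta(N)}$. For non-ground programs, in contrast, guessing an order is essentially optimal: for a suitable pair of guess and check programs, every order-free integration repeats a single solution $n!/2^{O(n)}$ times on some database with $n$ constants, whenever $n$ is prime. We also obtain an exponential lower bound for order-free encodings of Strategic Companies with unboundedly many producers.

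## 1 Introduction

In answer set programming, a problem in $\Sigma_2^P$ is often described by two programs. The answer sets of $\Pi_{guess}$ are candidates, and a candidate $S$ is a solution if $\Pi_{check}\cup S$ has no answer set. Eiter and Polleres [11] showed how to merge such a pair into one disjunctive program with exactly one answer set per solution. Such pairs later became the basis of stable-unstable semantics [4].

The method of [11] represents a propositional program $\Pi$ by facts $F(\Pi)$ and adds a fixed meta-interpreter based on saturation [8]. If $\Pi$ is inconsistent, the result has a single designated answer set. This is property **T2** of [11], and it is what makes the integration one-to-one.

To conclude that *all* rules for an atom fail, the meta-interpreter runs through them along a built-in order `<`. Consistency does not depend on this order, and it is remarked in [11] that the order can be guessed instead. However, consider the inconsistent program

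$$a\leftarrow b_1.\quad\cdots\quad a\leftarrow b_n.\qquad \leftarrow \mathit{not}\ a. \tag{1}$$

An answer set which orders the rules for $a$ has $n!$ symmetric copies. This raises the question whether the order is an artifact of the construction: *how many designated answer sets does a meta-interpreter need if no order is built in?*

We answer this question for *order-free* programs: function-free disjunctive programs with arbitrary default negation and constraints, whose only built-ins are $=$ and $\neq$. Our contributions are the following.

**(1)** We construct an order-free meta-interpreter with at most $2^{8N}$ designated answer sets on every propositional head-cycle free program of size $N$. It guesses a constant number of bits per literal occurrence. These bits determine a part of the program which has the same consistency status, together with a linear order on that part.

**(2)** We show that every order-free meta-interpreter has $2^{\Omega(N)}$ designated answer sets in the worst case, where the constant depends on the meta-interpreter. In particular, **T2** cannot be retained.

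**(3)** We show that the saving in (1) does not lift to non-ground programs. Every pair of order-free, constant-free normal programs has an order-free integration which represents each solution $S$ exactly $|\mathrm{Aut}(S)|$ times. For a suitable pair, this is optimal up to a factor $2^{O(n)}$ on every graph with a prime number $n$ of nodes.

**(4)** It is observed in [11] that the ad hoc encodings of Strategic Companies are hard to adapt to unboundedly many producers. We prove that every order-free encoding of this variant repeats some solutions exponentially often.

Eiter, Gottlob and Mannila [10] showed, by guessing an order, that disjunctive Datalog captures $\Sigma_2^P$ on unordered databases. Their result concerns the existence of answer sets, while ours concern their number. The later meta-interpreters of Gebser, Kaminski and Schaub [14] and of Redl [20] replace iteration by conditional literals, and thus leave the language considered here. That a uniquely defined relation inherits the symmetries of the input is familiar from implicit definability [17]. Our lower bounds are a quantitative form of this idea. To our knowledge, neither the upper bound in (1) nor the lower bounds in (2)–(4) have been published before.

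Section 2 fixes notation. Sections 3 and 4 prove the upper and the lower bound for meta-interpreters. Section 5 treats non-ground programs, Section 6 treats Strategic Companies, and Section 7 concludes.

## 2 Preliminaries

We use the standard answer set semantics and write $H(r)$, $B^+(r)$, $B^-(r)$ for the head, positive body and negative body of a rule $r$. Strong negation is assumed to be eliminated by new atoms and constraints.

A *database* $D$ is a finite set of ground facts. For an order-free program $P$, the program $P\cup D$ stands for its instantiation over the constants of $P$ and $D$, with built-ins evaluated. Hence every permutation of the constants which fixes those of $P$ and preserves $D$ permutes the answer sets. We build programs in layers with fresh predicates, and evaluate them layer by layer using the Splitting Set Theorem [18]. We write $[t]=\{1,\dots,t\}$. Logarithms are binary.

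An *HDLP* is a propositional head-cycle free disjunctive program. We assume that it is nonempty and has no empty rule. As in [11], $F(\Pi)$ consists of the facts $\mathtt{lit}(\mathtt h,a,r)$, $\mathtt{lit}(\mathtt p,a,r)$ and $\mathtt{lit}(\mathtt n,a,r)$ for $a$ in $H(r)$, $B^+(r)$ and $B^-(r)$, respectively. The *size* of $\Pi$ is $N=|F(\Pi)|$. Apart from $\mathtt h,\mathtt p,\mathtt n$, the constants of an input never occur in the program applied to it.

**Definition 1.** A program $P$ is a *meta-interpreter* if, for every HDLP $\Pi$, the program $P\cup F(\Pi)$ has an answer set containing `notok` iff $\Pi$ has no answer set. Answer sets containing `notok` are *designated*.

The *incidence graph* $\Gamma$ of $\Pi$ has the atoms and rules as vertices. An atom $a$ is adjacent to the rules $r$ in which it occurs, and the *type* of this edge is $\{s\mid \mathtt{lit}(s,a,r)\in F(\Pi)\}$. Isomorphisms must preserve types and map atoms to atoms and rules to rules. An induced subgraph is again read as a collection of rules.

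A *certificate* for such a graph consists of a set $S$ of atoms, a function $\phi:S\to\mathbb N$, and the following *pointers*:

- Each rule $r$ points to a *witness*, which is an atom in $H(r)\cap S$, in $B^+(r)\setminus S$, or in $B^-(r)\cap S$.
- Each $a\in S$ points to a *support*, which is a rule $r$ with $H(r)\cap S=\{a\}$, $B^+(r)\subseteq S$, $B^-(r)\cap S=\emptyset$, and $\phi(b)<\phi(a)$ for all $b\in B^+(r)$.

Note that if $r$ is the support of $a$, then $a$ is the only possible witness of $r$.

**Theorem 1 (Ben-Eliyahu and Dechter [2]).** *The answer sets of an HDLP are exactly the sets $S$ which occur in its certificates.*

Let FP be first-order logic with least fixpoints, over finite structures. We use the following known results.

**Theorem 2.**

1. *FP is closed under inflationary induction (Gurevich and Shelah), and it expresses all polynomial-time properties of linearly ordered structures (Immerman, Vardi); see [7].*
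2. *Every FP-definable relation is computed by an order-free normal program whose well-founded model is total on every input [12, 21]. A total well-founded model is the unique answer set [22].*
3. *On structures with a successor relation and predicates for the first and the last element, every NP property is defined by a sentence $\exists\bar Y\,\forall\bar x\,\theta$, where $\bar Y$ are relation variables and $\theta$ is quantifier-free (Fagin, Leivant); see [9].*

The next lemma is the usual saturation technique [8, 10], stated with the number of answer sets.

**Lemma 1.** *For every co-NP property $Q$ of nonempty linearly ordered structures, there is an order-free, constant-free program $\mathit{Sat}_Q$ which, given the domain, order and relations of a structure as facts, has exactly one answer set if $Q$ holds, and none otherwise.*

*Proof.* Stratified rules compute the successor relation, the first and last element, and the complements of these and of the input relations. Express the negation of $Q$ as in Theorem 2(3), with $\theta$ in conjunctive normal form. Let all variables range over the given domain. For each $Y$ in $\bar Y$, add

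$$Y(\bar x)\vee Y'(\bar x).\qquad Y(\bar x)\leftarrow \mathit{sat}.\qquad Y'(\bar x)\leftarrow \mathit{sat}.$$

For each clause of $\theta$, add a rule deriving $\mathit{sat}$ from the negation of the clause, with $Y'$ in place of $\neg Y$. Finally, add $\leftarrow\mathit{not}\ \mathit{sat}$.

The only candidate answer set is the saturated one. It fails to be minimal iff it contains a model of the reduct without $\mathit{sat}$. Such a model can be shrunk until each $Y'$ is the complement of $Y$. It therefore exists iff $\exists\bar Y\,\forall\bar x\,\theta$ holds. □

## 3 An Order-Free Meta-Interpreter

### 3.1 Basic approach

We want to apply Lemma 1 after guessing only $O(N)$ bits. For program (1), so few bits cannot determine an order on all rules. On the other hand, most rules of (1) are irrelevant to its consistency.

We exploit a gap between two numbers. If a piece of the program is attached to the rest at $z$ vertices, then only $z+1$ copies of it matter. Yet one bit on each vertex and edge can distinguish $2^{z+1}$ copies. The first of these facts is the following lemma.

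**Lemma 2.** *Let $\Gamma$ be an induced subgraph of an incidence graph, and let $Z,T_0,\dots,T_q$ be disjoint vertex sets with $q>|Z|$. Suppose that all neighbours of each $T_i$ lie in $T_i\cup Z$, and that the subgraphs induced on the sets $T_i\cup Z$ are isomorphic by maps fixing $Z$ pointwise. Then $\Gamma$ has a certificate iff $\Gamma-T_0$ has one.*

*Proof.* ($\Rightarrow$) Each vertex has at most one pointer, so some $T_i$ receives no pointer from $Z$. Exchanging $T_0$ and $T_i$ is an automorphism, so we may assume $i=0$. Restrict the certificate to $\Gamma-T_0$. No remaining vertex loses its pointer, and a support of $a$ remains a support when other atoms are removed from it.

($\Leftarrow$) Some $T_i$ with $i\ge1$ receives no pointer from $Z$. Copy membership in $S$, the values of $\phi$, and the pointers from $T_i$ to $T_0$. All witnesses are correct. So are all old supports outside $Z$, since they gain no atoms.

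Suppose that $r\in Z$ is the support of $a$ in the old certificate. Then $r$ points to $a$, so $a\notin T_i$. Hence no head atom of $r$ in $T_i$ belongs to $S$, and the same holds in $T_0$. The new body atoms of $r$ have the same truth values and $\phi$-values as their originals. Thus $r$ still supports $a$.

We have also seen that no atom of $T_i$ has its support in $Z$. So the supports of atoms in $T_0$ are copies of supports in $T_i$, and they are correct as well. □

### 3.2 Scaffolds

Copies may be nested, and we must recognize them without an order. We use a depth-first forest for this purpose. The construction draws on three known ideas: defining orders from guessed sets of vertices and edges [3], pruning isomorphic sibling subtrees [13], and counting the symmetry-breaking labellings of a tree [5].

A *depth-first forest* of $\Gamma=(V,E)$ is a rooted spanning forest such that every edge of $\Gamma$ joins a vertex to one of its ancestors. Depth-first search produces one. Ancestors are always proper, and all roots count as siblings.

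**Definition 2.** A *scaffold* consists of a depth-first forest, a set of *kept* vertices, and a *mark* 0 or 1 on each vertex and each edge of $\Gamma$.

A scaffold is given by two subsets of $E$ (forest edges and marked edges) and three subsets of $V$ (roots, kept vertices and marked vertices). Since $|E|\le N$ and $|V|\le 2N$, there are at most $2^{8N}$ scaffolds.

Given a scaffold, we use the following notions.

- The *core* $C_v$ consists of $v$ and the cores of its kept children. The set $Z_v$ consists of the ancestors of $v$ which are adjacent to $C_v$.
- The *kernel* is the subgraph induced on the cores of the kept roots. The cores of the kept roots and of the non-kept vertices partition $V$.
- The *label* of $v$ records whether $v$ is an atom or a rule and, for each smaller depth $i$, the type of the edge from $v$ to its ancestor at depth $i$ (or that there is no edge). The *marked label* also records the marks on $v$ and on these edges.
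- Siblings $u,v$ are *twins* if $C_u$ and $C_v$ are isomorphic as labelled rooted trees, ignoring marks.
- The *code* of $v$ is the pair consisting of its marked label and the set of codes of its kept children.

Every edge is recorded in the label of its lower end. Hence twins satisfy $Z_u=Z_v$, and the subgraphs on $C_u\cup Z_v$ and $C_v\cup Z_v$ are isomorphic by a map fixing $Z_v$ pointwise.

**Definition 3.** A scaffold is *valid* if

- **V1** distinct kept siblings have distinct codes, and
- **V2** every non-kept vertex $v$ has more than $|Z_v|$ kept twins.

**Example 1.** In program (1) with $n\ge2$, take $a$ as the root. The rules $r_i: a\leftarrow b_i$ are children of $a$, with $Z_{r_i}=\{a\}$. Keep all vertices except $r_3,\dots,r_n$, and give $r_1$ and $r_2$ different marks. This scaffold is valid. Its kernel represents $r_1$, $r_2$ and the constraint.

**Lemma 3.** *For every valid scaffold, $\Gamma$ has a certificate iff the kernel has one.*

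*Proof.* Delete the cores of the non-kept vertices one at a time, deepest vertices first. When the turn of $v$ comes, its ancestors, its core, and the cores of its kept twins are intact. Moreover, neither $v$ nor these twins have remaining descendants outside their cores. So each of these cores has all its outside neighbours in $Z_v$. By V2, Lemma 2 applies with $T_0=C_v$ and $Z=Z_v$. At the end, the kernel remains. □

**Lemma 4.** *Every incidence graph has a valid scaffold.*

*Proof.* Fix a depth-first forest. Choose the kept vertices level by level, starting with the deepest. The cores on the current level are already determined. From each class of twins $v$, keep $|Z_v|+1$ members, or all members if there are fewer. This ensures V2.

A *marking of $C_v$* assigns marks to the vertices of $C_v$ and to the edges from them to their ancestors. Call it *good* if V1 holds for siblings within $C_v$. Under a good marking, the code of $v$ determines the labelled tree $C_v$ up to isomorphism, because no two kept children contribute the same code. Thus siblings which are not twins get different codes under good markings, while twins have the same set of possible codes.

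Let $f(v)$ be the number of codes of $v$ under good markings. We claim that

$$f(v)\ge 2^{|Z_v|+1}.$$

We use induction on the height of $v$. Let $v$ have $e$ edges to its ancestors. Let $w_1,\dots,w_s$ represent the twin classes of its kept children, where $s\ge0$, and let class $j$ have $m_j$ kept members. Then

$$1\le m_j\le |Z_{w_j}|+1<f(w_j).$$

Hence there are $\binom{f(w_j)}{m_j}\ge f(w_j)$ ways to choose a set of $m_j$ distinct codes for class $j$. These choices, and the $e+1$ marks in the marked label of $v$, are independent. Different choices give different codes of $v$. Since $|Z_v|\le e+\sum_j|Z_{w_j}|$, we obtain

$$f(v)\ge 2^{e+1}\prod_j f(w_j)\ge 2^{|Z_v|+1}.$$

In particular, good markings exist. Choose one for the core of each kept root and of each non-kept vertex. Two kept siblings which are not roots lie together in one of these cores, so their codes differ. Two kept roots are never twins, since $Z_v=\emptyset$ for a root, so their codes differ too. □

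**Lemma 5.** *From $F(\Pi)$ and five subsets as above, one can define in FP whether they form a valid scaffold and, if they do, the kernel and a linear order on it.*

*Proof.* Being a depth-first forest, the ancestor relation, membership in cores, and comparison of depths are all definable by reachability or by simple inductions. Marked labels on the same level can then be compared lexicographically by a first-order formula.

Order the codes on a level first by marked labels, and then by their sets of child codes. Here one set precedes another if the least element of their symmetric difference belongs to the second. The resulting preorder on the vertices of a level is first-order definable from the preorder on the level below. So an inflationary induction defines it on all levels, one level per stage, starting with the deepest.

Thus V1 is definable. If it holds, kept siblings are linearly ordered. Preorder traversal then gives definable linear orders on the kernel and, uniformly in $v$, on $C_v$.

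For V2, fix a non-kept vertex $v$. Consider the substructure on the ancestors of $v$, the core $C_v$, and the cores of the kept siblings of $v$. It has a definable linear order: the ancestors by depth, then $C_v$, then the other cores in the order of their codes. Whether V2 holds at $v$ is a polynomial-time property of this substructure, since it requires only counting and isomorphism tests for labelled trees. By Theorem 2(1), it is FP-definable with parameter $v$. □

### 3.3 The meta-interpreter $\Pi_{free}$

We assemble $\Pi_{free}$ in five steps.

**Step 1.** Choose a mode by `notok :- not run.` and `run :- not notok.` All rules of Steps 2–4 get `notok` as an additional body atom, and all rules of Step 5 get `run`.

**Step 2.** Guess two subsets of $E$ and three subsets of $V$, with one answer set for each choice. Edges are represented as pairs $(a,r)$.

**Step 3.** Using Lemma 5 and Theorem 2(2), compute validity, the kernel, and its order. A constraint rejects all choices which are not valid scaffolds.

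**Step 4.** Apply $\mathit{Sat}_Q$ to the ordered kernel, where $Q$ is the co-NP property of having no certificate. The kernel is nonempty by V2.

**Step 5.** Guess a set $S$ of atoms in a predicate `inS`, and reject it unless it is an answer set of $\Pi$. By Theorem 1, this means that $S$ satisfies $\Pi$ and equals the least set $T$ which contains $a$ whenever some rule $r$ has $H(r)\cap S=\{a\}$, $B^-(r)\cap S=\emptyset$ and $B^+(r)\subseteq T$. This is an FP condition, so Theorem 2(2) applies.

**Theorem 3.** *$\Pi_{free}$ is an order-free meta-interpreter. For every HDLP $\Pi$ of size $N$, the program $\Pi_{free}\cup F(\Pi)$ has at most $2^{8N}$ designated answer sets. Its other answer sets correspond one-to-one, via* `inS`*, to the answer sets of $\Pi$.*

*Proof.* In mode `notok`, Steps 2 and 3 yield exactly one answer set per valid scaffold. By Theorem 1 and Lemmas 1 and 3, it has exactly one extension through Step 4 if $\Pi$ is inconsistent, and none otherwise. There is at least one valid scaffold by Lemma 4, and there are at most $2^{8N}$. In mode `run`, each answer set of $\Pi$ has exactly one extension, and every other guess is rejected. □

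In the terminology of [11], the transformation $\Pi\mapsto\Pi_{free}\cup F(\Pi)$ satisfies **T0**, **T1** and **T3**, and it is syntactically modular. Unlike the transformation in [11], it is not stratified.

## 4 A Matching Lower Bound

If a symmetric input has few answer sets, then each of them has many symmetries. We show that such an answer set can be enlarged to an answer set for a larger input.

### 4.1 Pumping symmetric answer sets

**Definition 4.** Let $t\ge3$. A permutation group on a finite set $U$ is *$t$-diagonal* if $U$ can be written as a disjoint union $U_0\cup(R\times[t])$, with $R\ne\emptyset$, so that the group consists of the maps which fix $U_0$ pointwise and send $(x,i)$ to $(x,\sigma(i))$, for $\sigma\in\mathrm{Alt}(t)$. The sets $\{x\}\times[t]$ are its *rows*.

Let $u\ge t$. For each $t$-element set $I\subseteq[u]$, define $e_I:U\to U_0\cup(R\times[u])$ to fix $U_0$ and to send $(x,i)$ to $(x,j)$, where $j$ is the $i$-th element of $I$. For a set $M$ of ground atoms over $U$, put $M^{(u)}=\bigcup_I e_I(M)$.

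**Lemma 6.** *Let $P$ be order-free and let $M$ be an answer set of $P\cup D$. Let $k$ bound the arities and the number of variables per rule, and let $t\ge k+2$. Suppose that a $t$-diagonal group on the constants of $P\cup D$ fixes the constants of $P$ and preserves $D$ and $M$. Then $M^{(u)}$ is an answer set of $P\cup D^{(u)}$ for all $u\ge t$.*

*Proof.* Let $U$ be the set of constants. Write $P_I$ for the image under $e_I$ of the instantiation of $P\cup D$, and $A_I$ for the set of atoms over $e_I(U)$. Then $M_I=e_I(M)$ is an answer set of $P_I$.

The instantiation of $P\cup D^{(u)}$ is $\bigcup_I P_I$. Indeed, $e_I$ preserves $=$, $\ne$ and the constants of $P$, and each instance of a rule of $P$ involves at most $k$ indices from $[u]$.

We claim that $M^{(u)}\cap A_I=M_I$. Let $\alpha\in M_J\cap A_I$. The atom $\alpha$ involves at most $t-2$ indices, and $\mathrm{Alt}(t)$ is $(t-2)$-transitive. So some element of the group maps $e_J^{-1}(\alpha)$ to $e_I^{-1}(\alpha)$. As it preserves $M$, we get $\alpha\in M_I$.

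The rest is the easy direction of the module theorem, cf. [15]. By the claim, the reduct of $\bigcup_I P_I$ with respect to $M^{(u)}$ is $\bigcup_I P_I^{M_I}$, and $M^{(u)}$ satisfies it. If $L\subseteq M^{(u)}$ satisfies it too, then $L\cap A_I$ satisfies $P_I^{M_I}$, and hence equals $M_I$, for every $I$. Thus $L=M^{(u)}$. □

### 4.2 Large permutation groups

It is known that permutation groups of large order have large alternating composition factors, cf. [1], and elements which move few points [16]. Lemma 6 requires more, namely a diagonal subgroup. Our treatment of linked orbits below follows Kempe, Pyber and Shalev [16], and the last step is Bochert's commutator argument (see [6]).

We use the theorem of Praeger and Saxl [19]: a primitive group of degree $m$ which does not contain $\mathrm{Alt}(m)$ has order less than $4^m$. We also use that, for $m>6$, every automorphism of $\mathrm{Alt}(m)$ or $\mathrm{Sym}(m)$ is conjugation by a permutation [6].

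**Lemma 7.** *For every $t\ge3$ there is a constant $c_t$ such that every permutation group $G$ on $n$ points with $|G|>c_t^{\,n}$ has a $t$-diagonal subgroup.*

*Proof.* Choose $m_0\ge16$ such that $2t(\log m)^2\le m$ for all $m\ge m_0$. Put $\gamma=4\log m_0$ and $c_t=2^\gamma$. Let $H\le G$ maximize

$$\Phi(H)=\log|H|+\gamma\sum_{\Delta}\sqrt{|\Delta|},$$

where $\Delta$ ranges over the orbits of $H$. Since $\Phi(1)=\gamma n<\Phi(G)$, the group $H$ is nontrivial.

*(a) Small blocks.* Let $\Delta_1,\dots,\Delta_s$ be the orbits of $H$ with more than one point. Partition $\Delta_j$ into $m_j\ge2$ blocks of size $b_j$ which $H$ permutes primitively. Let $\pi_j$ be this action, and let $K_j=\ker\pi_j$.

Compare $\Phi(K_j)$ with $\Phi(H)$. Splitting an orbit never decreases the sum of square roots. The contribution of $\Delta_j$ to this sum grows by at least

$$m_j\sqrt{b_j}-\sqrt{m_jb_j}\ \ge\ m_j\sqrt{b_j}/4.$$

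Maximality of $\Phi(H)$ therefore gives

$$m_j\sqrt{b_j}\,\log m_0\ \le\ \log|\pi_j(H)|\ \le\ m_j\log m_j .$$

It follows that $m_j\ge m_0$, that $b_j<(\log m_j)^2$, and that $|\pi_j(H)|\ge4^{m_j}$. So $\pi_j(H)$ is $\mathrm{Alt}(m_j)$ or $\mathrm{Sym}(m_j)$.

*(b) Linked orbits.* Assume that $m=m_1$ is the largest $m_j$. Call $\Delta_j$ *linked* if $K_j=K_1$. In that case $\pi_1(h)\mapsto\pi_j(h)$ is an isomorphism. Hence $m_j=m$, and the isomorphism is induced by a bijection between the blocks. Uniting corresponding blocks of all linked orbits, we obtain $m$ *columns*, which $H$ permutes according to $\pi_1$.

If $\Delta_j$ is not linked, then $\pi_1(K_j)\supseteq\mathrm{Alt}(m)$. Otherwise this normal subgroup of $\pi_1(H)$ would be trivial. Then $K_j\subsetneq K_1$, and $\pi_1(H)$ would be a proper quotient of $\pi_j(H)$, hence of order at most 2.

If two normal subgroups have $\pi_1$-images containing $\mathrm{Alt}(m)$, then so does their intersection, because it contains their commutator and $\mathrm{Alt}(m)$ is perfect. Let $K$ be the intersection of the $K_j$ over all unlinked orbits, with $K=H$ if there are none. Then $K$ induces every even permutation of the columns, and it preserves every block of every unlinked orbit.

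*(c) The diagonal subgroup.* By Bertrand's postulate, there is a prime $p$ with $(\log m)^2<p\le2(\log m)^2$. It is odd, and $tp\le m$. Choose a column $R$ and disjoint sets $\mathcal A_2,\dots,\mathcal A_t$ of $p-1$ further columns each.

For $2\le i\le t$, choose $g_i\in K$ which permutes $\{R\}\cup\mathcal A_i$ cyclically and preserves the other columns. Raising $g_i$ to a power coprime to $p$, we may assume that its order is a power of $p$. All blocks have fewer than $p$ points, so $g_i$ fixes pointwise every block which it preserves. Thus $g_i$ moves only points of $R$ and of the columns in $\mathcal A_i$.

For $x\in R$, write $(x,1)$ for $x$ and $(x,i)$ for $g_i(x)$. Let $\tau_{ij}$ exchange $(x,i)$ and $(x,j)$ for all $x\in R$ and fix all other points. For distinct $i,j\ge2$, the permutations $g_i$ and $\tau_{1i}$ agree on all points moved by $g_j$. Hence

$$g_ig_jg_i^{-1}g_j^{-1}=\tau_{1i}\,(g_j\tau_{1i}g_j^{-1})=\tau_{1i}\tau_{ij}.$$

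This element of $G$ applies the same 3-cycle on $\{1,i,j\}$ to every row and fixes everything else. These 3-cycles generate $\mathrm{Alt}(t)$. □

### 4.3 Counting designated answer sets

**Theorem 4.** *For every order-free meta-interpreter $P$ there is an $\varepsilon>0$ such that, for all sufficiently large $N$, some normal program $\Pi$ of size at most $N$ gives $P\cup F(\Pi)$ at least $2^{\varepsilon N}$ designated answer sets.*

*Proof.* Let $k\ge3$ bound the arities and the number of variables per rule in $P$. Put $t=k+2$, and choose $d$ with $d!\ge2c_t^{\,d}$.

For disjoint finite sets $X_1,\dots,X_q$, let $\Pi(X_1,\dots,X_q)$ consist of the following rules, for all $g\in[q]$, $x\in X_g$ and $i\in[d+1]$:

$$
\begin{aligned}
a_{x,i}&\leftarrow \{\mathit{not}\ a_{x,j}\mid j\in[d+1],\ j\ne i\}. & s_{g,i}&\leftarrow a_{x,i}.\\
\mathit{ok}&\leftarrow s_{g,1},\dots,s_{g,d+1}. & &\leftarrow\mathit{not}\ \mathit{ok}.
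\end{aligned}
$$

Each $x$ chooses exactly one $i$. So the program is consistent iff $|X_g|>d$ for some $g$.

Let $\Pi$ be the inconsistent program with $|X_g|=d$ for all $g$. Its size is linear in $q$. The group $W=\prod_g\mathrm{Sym}(X_g)$ acts on the atoms and rule names through the subscript $x$, and it preserves $F(\Pi)$. Let $M$ be a designated answer set, and let $G$ be its stabilizer in $W$.

Suppose that $|G|>c_t^{\,dq}$. By Lemma 7, $G$ has a subgroup which is $t$-diagonal on $\bigcup_gX_g$. Each row lies within one $X_g$. Every constant depends on at most one $x$, so the subgroup is also $t$-diagonal on the constants. By Lemma 6, $M^{(t+1)}$ is a designated answer set of $P\cup F(\Pi)^{(t+1)}$.

Every fact of $F(\Pi)$ also depends on at most one $x$. Hence $F(\Pi)^{(t+1)}=F(\Pi(X'_1,\dots,X'_q))$, where each row has gained one element. Some $X'_g$ now has more than $d$ elements, so this program is consistent. This contradicts Definition 1.

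Thus $|G|\le c_t^{\,dq}$, and the orbit of $M$ under $W$ contains at least $(d!)^q/c_t^{\,dq}\ge2^q$ designated answer sets. □

## 5 Integrating Non-Ground Guess and Check Programs

Lifting the integration to non-ground programs is proposed in [11] as future work. We now determine what it costs without an order.

In this section, a *pair* consists of order-free, constant-free normal programs $\Pi_{guess}$ and $\Pi_{check}$. An *input* is a database $D$ with at least one constant, over fixed predicates which occur in no rule head. A *solution* is an answer set $S$ of $\Pi_{guess}\cup D$ such that $\Pi_{check}\cup S$ has no answer set. We write $\mathrm{Aut}(S)$ for the group of permutations of the constants of $D$ which preserve $S$.

**Definition 5.** A program $P$ *integrates* the pair if, for every input $D$, the restrictions of the answer sets of $P\cup D$ to the input predicates and the predicates of $\Pi_{guess}$ are exactly the solutions. The *multiplicity* of a solution is the number of answer sets which restrict to it.

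**Theorem 5.**

1. *Every pair has an order-free integration in which each solution $S$ has multiplicity exactly $|\mathrm{Aut}(S)|$.*
2. *There is a pair over the input predicates* `node` *and* `edge` *such that every input $D$ with a prime number $n$ of constants has the single solution $D$. For every order-free integration of this pair there is a constant $c$ such that, on all these inputs, the multiplicity is at least $|\mathrm{Aut}(D)|/c^n$. For edgeless graphs, it is thus at least $n!/c^n$.*

*Proof.* 1. Add to $\Pi_{guess}$ rules which guess each linear order on the constants exactly once. An order determines an encoding of $S$ as a bit string, which lists the truth values of all atoms in lexicographic order. Apply Lemma 1 to the following co-NP property: $\Pi_{check}\cup S$ has no answer set, and no other order gives a lexicographically smaller encoding of $S$.

Two orders give the same encoding iff they differ by an automorphism of $S$. So for a solution $S$ exactly $|\mathrm{Aut}(S)|$ orders are accepted, each with one answer set. For other candidates, none is accepted.

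2. Let $\Pi_{guess}$ be empty. Let $\Pi_{check}$ guess two sets of at least two constants each, and a ternary relation which is required to be a bijection from their product onto the set of all constants. It is consistent iff the number of constants is composite. So an integration $P$ has an answer set on $D$ iff this number is not composite.

Let $k\ge2$ be as in Lemma 6, and put $t=k+2$ and $c=c_t$. Let $n$ be prime, and let $M$ be an answer set of $P\cup D$. If its stabilizer in $\mathrm{Aut}(D)$ had order greater than $c^n$, then Lemmas 7 and 6 would give an answer set of $P\cup D^{(t+n)}$. But $D^{(t+n)}$ has $n(1+|R|)$ constants, which is a composite number. Hence the orbit of $M$ has at least $|\mathrm{Aut}(D)|/c^n$ members, and all of them restrict to $D$. □

## 6 Application: Strategic Companies

An instance lists companies, the producers of each product, and facts $\mathtt{contr\_by}(w,x,y,z)$ stating that $x,y,z$ (not necessarily distinct) jointly control $w$. A set of companies is *admissible* if it contains a producer of every product and every company jointly controlled by its members. The minimal admissible sets are *strategic*. An *encoding* is a program whose answer sets, restricted to a predicate `strat`, are exactly the strategic sets.

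With at most two producers per product, a well-known order-free encoding with two rules has one answer set per strategic set; see [11]. Now let production be given by arbitrarily many facts $\mathtt{produces}(c,p)$.

**Theorem 6.** *For every order-free encoding of Strategic Companies with unboundedly many producers, there are instances with at most $N$ facts which have exactly one strategic set, but $2^{\Omega(N)}$ answer sets.*

*Proof.* Choose $k\ge4$, $t$ and $d$ as in the proof of Theorem 4. Given $X_1,\dots,X_q$, take companies $w_g$ and $a_{x,i}$, for $g\in[q]$, $x\in X_g$ and $i\in[d+1]$. Company $a_{x,i}$ produces product $s_{g,i}$ and is controlled by $w_g$. For $i\ne j$, the companies $a_{x,i}$ and $a_{x,j}$ jointly control $w_g$.

Suppose that $|X_g|=d$ for all $g$. For each $g$, an admissible set contains two companies $a_{x,i}$ and $a_{x,j}$ with the same $x\in X_g$. It therefore contains $w_g$ and all companies which $w_g$ controls. So the set of all companies is the only strategic set.

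If instead $|X_g|>d$ for some $g$, the set of all companies is not strategic. For this $g$, it suffices to retain $d+1$ companies $a_{x,i}$ with pairwise distinct $x$ and pairwise distinct $i$.

Let $M$ be an answer set for the instance with all $|X_g|=d$, which has $O(q)$ facts. Suppose that its stabilizer in $\prod_g\mathrm{Sym}(X_g)$ has order greater than $c_t^{\,dq}$. As in the proof of Theorem 4, $M^{(t+1)}$ is then an answer set for an instance with some $|X_g|>d$. It contains $\mathtt{strat}(c)$ for every company $c$, which is a contradiction. So the orbit of $M$ has at least $2^q$ members. □

## 7 Summary and Conclusion

We have determined what the built-in order contributes to the meta-interpreter of Eiter and Polleres. With the order, one designated answer set suffices. For order-free meta-interpreters on HDLPs of size $N$, the optimal worst-case number is $2^{\Theta(N)}$, which improves on guessing the order by a factor $\log N$ in the exponent. For order-free integration of non-ground pairs over $n$ constants, multiplicity $n!$ suffices, and in general it can be improved by at most a factor $2^{O(n)}$.

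The program $\Pi_{free}$ relies on general translations from fixpoint logic, and we make no claim about its performance in solvers. The lower bounds use that a ground rule mentions boundedly many constants, so they do not cover aggregates or conditional literals.

One issue for further work is the choice of size measure. We counted literal occurrences, and we do not know whether $2^{O(n)}$ designated answer sets suffice when $n$ counts only atoms and rules.
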